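# A Width-Independent Gap Between Gradient Flow and Anchored Ridge in Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, gradient flow finds the interpolator closest to its initialisation, which is also the vanishing limit of anchored ridge. Whittle et al. argued that the two limits differ once a network learns features. Their conclusion is generic and qualitative: the difference could vanish for particular labels, shrink with width, or leave the predictions unchanged. We address all three possibilities. For networks with a saturating first layer and an arbitrary head, we prove that movement of the first-layer neurons forces a width-independent distance from every stationary point of anchored ridge, at every strength. For standard Gaussian tanh networks of any depth with a small initial residual $r$, the distance is at least of order $r^2$, and this order is exact for two layers. For two-layer tanh networks, under the usual conditioning assumption, the predictors themselves stay a width-independent distance apart for every non-zero label vector.

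## 1 Introduction

Anchored ridge penalises the squared distance $\|\theta-\theta_0\|^2$ from initialisation. For a model that is linear in its parameters, letting this penalty vanish recovers the limit $\theta^\star$ of gradient flow. Wide networks in the kernel regime inherit this property [3, 4]. Under the maximal update parametrisation ($\mu$P) [5], the Jacobian changes during training and the linear argument no longer applies.

Whittle et al. [1, Theorem 3.1] state that in this regime the vanishing-ridge limit differs from $\theta^\star$. Equality would require $\theta^\star-\theta_0$ to lie in the span of the final per-example gradients, and their proof asserts that this generically fails. It does not identify the generic set or bound the difference.

A changing kernel is not enough by itself. Fit the label $1$ with the model $N^{-1}\sum_j a_jw_j$, starting with all weights equal to $1/2$. The flow ends at $2\theta_0$, and the kernel grows fourfold. Yet every interpolator has norm at least $2\|\theta_0\|$, so $2\theta_0$ is the unique closest one.

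The strongest rigorous result we know is due to Tansley and Cartis [2]. They show that the displacement leaves the span of the gradients as the training time tends to zero, with a leading coefficient that stays positive at infinite width for two-layer networks. At convergence their evidence is experimental.

We find an obstruction that holds at all times. Let $A_i$ be the total backward signal generated by the input $x_i$. The outgoing weight of a nearly saturated neuron accumulates this signal. Its incoming weight integrates the outgoing weight against the same signal, which produces the term $\frac12|A_i|^2$. A ridge solution uses only the final outgoing weight, which produces $|A_i|^2$. The other terms depend on the training history, but they cancel between two neurons that differ only in the sign of $w\cdot x_i$. The two methods can therefore agree only if every $A_i$ vanishes.

**Contributions.**

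- **Feature learning forces a bias.** Theorem 3.1 bounds the distance to the ridge stationary points from below in terms of the movement of the first-layer neurons. Its constants do not depend on the width or the head, and there are no exceptional labels.
- **The order of the bias.** Theorem 3.4 gives a lower bound of order $r^2$ for standard deep tanh networks at small residual, with a matching upper bound for two layers.
- **The bias reaches the predictions.** Theorem 4.1 separates the two predictors of a two-layer tanh network, uniformly in the width and the ridge strength.

Appendix B treats unbounded activations such as GELU, and general analytic models at finite width. Proofs are in Appendices C and D.

## 2 Problem Setting

Fix non-zero, pairwise non-parallel inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $Y\in\mathbb R^n$. Distinct inputs with an appended constant coordinate qualify. We study networks

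$$f(x;\theta)=F(z(x),x;\omega),\qquad z(x)=\frac1N\sum_{j=1}^N a_j\,\sigma(w_j\cdot x).$$

The outgoing weights $a_j$ lie in a Euclidean space $H$, whose dimension may grow with $N$. The head $F$ is any smooth function with trainable parameters $\omega$. Gradients, adjoints and distances refer to the $\mu$P metric

$$\|\theta\|^2=\|\theta\|_{\rm in}^2+\|\omega\|^2,\qquad \|\theta\|_{\rm in}^2=\frac1N\sum_j\big(|w_j|^2+|a_j|^2\big).$$

A *two-layer network* has $H=\mathbb R$ and $F=z$.

The $\mu$P *perceptron* with $L$ hidden layers is

$$h^1_j=w_j\cdot x,\qquad h^l=W^l\sigma(h^{l-1}),\qquad f=\langle \mathsf v,\sigma(h^L)\rangle .$$

Here $\mathbb R^N$ carries the normalised inner product $\langle h,h'\rangle=N^{-1}\sum_jh_jh'_j$, and matrices carry the Frobenius norm. Initially the entries of $W^l$ and $\mathsf v$ are independent $\mathcal N(0,1/N)$ and $\mathcal N(0,1)$ variables. For $L\ge2$ this fits our form with $H=\mathbb R^N$ and $a_j$ equal to $N$ times the $j$th column of $W^2$. For $L=1$ it is a two-layer network. We call the perceptron *standard* if the $w_j^0$ are also independent $\mathcal N(0,I_d)$ vectors.

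Write $g(\theta)=(f(x_i;\theta))_{i\le n}$, let $J$ be its Jacobian, and put $K=JJ^\top$. Gradient flow is $\dot\theta=J^\top u$ with $u=2(Y-g(\theta))$. The initial residual is $r=|Y-g(\theta_0)|$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

Each of the next two assumptions is used only where stated. The first is the assumption of [1], needed only along the trajectory.

**Assumption 2.1 (Conditioning).** For all $t\ge0$, $c_J^2I\preceq K(\theta(t))\preceq C_J^2I$, with positive constants independent of $N$.

It gives $|u(t)|\le2re^{-2c_J^2t}$. Hence the flow converges to an interpolator $\theta^\star=\theta(\infty)$, and

$$\int_0^\infty|u|\,dt\le \frac r{c_J^2},\qquad \int_0^\infty\|\dot\theta\|\,dt\le \frac{C_Jr}{c_J^2}.\tag{1}$$

**Assumption 2.2 (Saturating first layer).** The $w_j^0$ are i.i.d. with a continuous positive density $\pi$. For a constant $B$, w.h.p.

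$$\frac1N\sum_j\langle a_j^0,h\rangle^2\le B^2|h|^2\qquad\text{for all }h\in H.\tag{2}$$

In addition, one of the following holds.

- **(I)** $\sigma\in C^3$ is constant on $(-\infty,-R]$ and on $[R,\infty)$, with different values, and $\sigma'$ has finitely many zeros in $(-R,R)$.
- **(II)** $\sigma=\tanh$ and $\pi(w)\ge e^{-o(|w|)}$ as $|w|\to\infty$.
- **(III)** $\sigma=\tanh$, the families $(a_j^0)$ and $(w_j^0)$ are independent, and w.h.p. $N^{-1}\sum_j|a_j^0|^2\le B^2$.

For a deep perceptron, (2) says $\|W_0^2\|_{\rm op}\le B$, which holds w.h.p. with $B=3$. Case (I) therefore allows Gaussian initialisation at any depth, with an activation that equals tanh, GELU or SiLU on an arbitrarily large interval. Case (II) covers tanh at any depth with Student-$t$ input weights. Case (III) covers the standard two-layer tanh network, and any network that begins with such a block of fixed output dimension.

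## 3 Feature Learning Forces a Width-Independent Bias

### 3.1 The flow orbit and the ridge set

Following [1], a path from $\theta_0$ is *horizontal* if $\dot\theta=J(\theta)^\top u(t)$ for some control $u$. This includes gradient flow with any loss on the training outputs, learning-rate schedule or reweighting of the examples. We grade these paths by the signal that they send to the first layer.

**Definition (Budget).** Put $U_i(t)=u_i(t)\nabla_zF(z(x_i),x_i;\omega)\in H$. The *budget* of a horizontal path is $\sum_i\int|U_i|\,dt$. The set $\mathcal O_T$ consists of the endpoints, at finite or infinite time, of horizontal paths with budget at most $T$.

**Definition (Ridge set).** $\mathcal R$ is the closure of $\{\hat\theta:\hat\theta-\theta_0\in\operatorname{Im}J(\hat\theta)^\top\}$.

The ridge set contains all stationary points of $|g(\theta)-Y'|^2+\lambda\|\theta-\theta_0\|^2$, for all $Y'$ and $\lambda>0$, together with their limits as $\lambda\downarrow0$.

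### 3.2 The separation theorem

**Theorem 3.1 (Separation).** Under Assumption 2.2, for all $T_0,\varepsilon>0$ there is $M<\infty$ such that w.h.p.

$$\|\theta-\theta_0\|_{\rm in}^2\le\varepsilon T^2+M\Big(\|\theta-\hat\theta\|_{\rm in}+\|\hat\theta-\theta_0-J(\hat\theta)^\top\alpha\|_{\rm in}\Big)\tag{3}$$

for all $T\le T_0$, all $\theta\in\mathcal O_T$, all parameters $\hat\theta$ and all $\alpha\in\mathbb R^n$. The constant $M$ depends only on the inputs, $\sigma$, $\pi$, $B$, $T_0$ and $\varepsilon$.

Since $\varepsilon$ is arbitrary, (3) is informative for large budgets too. Let $P_\theta$ be the orthogonal projector onto $\operatorname{Im}J(\theta)^\top$.

**Corollary 3.2 (Bias of anchored ridge).** Let Assumptions 2.1 and 2.2 hold, and let $r\le r_0$ for an arbitrary constant $r_0$. In cases (II) and (III), suppose that $|\nabla_zF|$ is bounded along the flow independently of $N$; this is automatic for two-layer networks and perceptrons. For each $\eta>0$ there is $\delta>0$ such that w.h.p., at every $t\in[0,\infty]$ with $\|\theta(t)-\theta_0\|_{\rm in}\ge\eta r$,

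$$\operatorname{dist}(\theta(t),\mathcal R)\ge\delta r^2,\qquad \|(I-P_{\theta(t)})(\theta(t)-\theta_0)\|\ge\delta r^2 .$$

For two-layer networks, the premise holds at $t=\infty$ for every $Y$, with a fixed $\eta$.

The premise is our quantitative meaning of feature learning. The first conclusion strengthens [1, Theorem 3.1] for these networks to a gap that is uniform in width and in $\lambda$. The second proves, in this setting, the persistence at convergence observed in [2, Figure 2].

The canonical energy of [1] is a squared horizontal length. Measured in that way, ridge solutions that learn features are infinitely far away in the wide limit.

**Corollary 3.3 (Ridge solutions are out of reach).** In case (I), fix any $\eta,\ell>0$. Then w.h.p. no horizontal path of length at most $\ell$ ends at a point $\hat\theta\in\mathcal R$ with $\|\hat\theta-\theta_0\|_{\rm in}\ge\eta$.

### 3.3 Standard deep networks

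Standard tanh perceptrons with $L\ge2$ fall outside Assumption 2.2. At small residual we can treat them without assuming either conditioning or feature learning.

**Theorem 3.4 (Quadratic bias at any depth).** For the standard tanh perceptron with $L\ge1$ hidden layers, there are $r_0,\delta,C>0$ such that w.h.p. the following holds for all $Y$ with $r\le r_0$. Gradient flow converges to an interpolator $\theta^\star$, and

$$\operatorname{dist}(\theta^\star,\mathcal R)\ge\delta r^2 .$$

If $L=1$, every limit point $\hat\theta$, as $\lambda\downarrow0$, of global minimisers of the anchored ridge objective with labels $Y$ satisfies

$$\delta r^2\le\|\theta^\star-\hat\theta\|\le Cr^2 .$$

## 4 The Bias Reaches the Predictions

Distant parameters can represent the same function, for example after a permutation of the neurons. A gap between predictors therefore needs its own argument.

**Theorem 4.1 (Separation of predictors).** Consider the standard two-layer tanh network, and let $P$ be a probability measure with support $\mathbb R^d$. For all $T,D,\eta>0$ there is $\delta>0$ such that w.h.p.

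$$\|f(\cdot;\theta)-f(\cdot;\hat\theta)\|_{L^2(P)}\ge\delta$$

for all $\theta\in\mathcal O_T$ with $|g(\theta)|\ge\eta$ and all $\hat\theta\in\mathcal R$ with $\|\hat\theta-\theta_0\|\le D$.

To apply this, fix any $Y\ne0$ and $t_0>0$, and let Assumption 2.1 hold. By (1), the budget and $\|\theta^\star-\theta_0\|$ are bounded. Every global ridge minimiser $\hat\theta_\lambda$ satisfies $\|\hat\theta_\lambda-\theta_0\|\le\|\theta^\star-\theta_0\|$. Also $g(\theta_0)\to0$ in probability, so the decay of the residual bounds $|g(\theta(t))|$ from below for $t\ge t_0$. Thus w.h.p.

$$\inf_{t\in[t_0,\infty]}\ \inf_{\lambda>0}\ \|f(\cdot;\theta(t))-f(\cdot;\hat\theta_\lambda)\|_{L^2(P)}\ge\delta .$$

No ridge strength reproduces the gradient-flow predictor, either at convergence or under early stopping.

## 5 Conclusion and Limitations

For the networks studied here, feature learning separates gradient flow from the entire ridge set by an amount that survives the infinite-width limit. The cause is a factor of two in a second iterated integral, which no choice of labels or head can remove.

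Our constants come from rare neurons, depend on the inputs, and may be very small. For large labels we assume conditioning, as [1] does, and in deep networks we also assume that the first-layer neurons move. We do not settle the combination of exact tanh, Gaussian initialisation, $L\ge2$ and large labels. Theorem 4.1 is limited to two layers, and its support condition excludes test inputs with a fixed bias coordinate.

## Appendix A: Extended Related Work

**Implicit bias under the square loss.** Vardi and Shamir [7] and Zhang et al. [8] construct datasets on which small networks defeat data-independent regularisers. We study one regulariser, on a given dataset and at large width. Oymak and Soltanolkotabi [9] show that, under conditioning, gradient descent travels at most a constant multiple of the distance to the nearest interpolator. The confinement step in the proof of Theorem 3.4 is the usual one from [4, 9].

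**Ridge and optimal transport.** Tansley and Cartis [2] write ridge stationarity neuron by neuron, as we do in (5). They identify the infinite-width two-layer minimiser with an optimal transport map. Our question is thus analogous to whether the Fokker–Planck flow map is optimal, which was answered negatively in [10].

**Tools.** Iterated integrals and the identity $Q_{ii}=\frac12|A_i|^2$ below are classical [11]. Isolating an input by crossing its hyperplane is familiar from proofs that the tangent kernel is positive definite [12]. Lemma C.1 is a standard fact about ridge functions [13].

## Appendix B: Extended Results

For two layers, saturation is unnecessary if we compare only with local minimisers.

**Proposition B.1 (Unbounded activations).** Consider a standard two-layer network with a non-affine $\sigma\in C^2$ such that $\sigma'$ and $\sigma''$ are bounded. For all $T,\eta>0$ there is $\delta>0$ such that w.h.p. the following holds. Every $\theta\in\mathcal O_T$ with $\|\theta-\theta_0\|\ge\eta$ has distance at least $\delta$ from every local minimiser of $|g(\cdot)-Y'|^2+\lambda\|\cdot-\theta_0\|^2$, for all $Y'$ and $\lambda>0$.

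The next statement gives a precise form of the genericity invoked in [1], for any analytic architecture.

**Proposition B.2 (Finite width).** Let $g:\mathbb R^m\to\mathbb R^n$ be real-analytic, and fix $Y$. For Lebesgue-almost every $\theta_0$ whose flow converges to a point $\theta^\star$ with $\operatorname{rank}J(\theta^\star)=n$, we have $\theta^\star\in\mathcal R$ if and only if the whole trajectory lies in $\theta^\star+\operatorname{Im}J(\theta^\star)^\top$.

## Appendix C: Preliminary Lemmas

Write $\sigma_k(w)=\sigma(w\cdot x_k)$, and similarly $\sigma'_k(w)=\sigma'(w\cdot x_k)$ and $\sigma''_k(w)=\sigma''(w\cdot x_k)$. For a saturating activation let $\sigma^\pm=\sigma(\pm\infty)$. In Sections C.2 and D.1, the constants $c,C$ depend only on the inputs, $\sigma$, $\pi$, $B$ and $T_0$.

Along a horizontal path, each neuron solves

$$\dot a=\sum_kU_k\sigma_k(w),\qquad \dot w=\sum_k\langle a,U_k\rangle\sigma_k'(w)x_k.\tag{4}$$

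Put

$$A_k=\int U_k\,dt,\qquad Q_{ik}=\iint_{t<t'}\langle U_i(t),U_k(t')\rangle\,dt\,dt'.$$

By symmetry of the integrand, $Q_{ii}=\frac12|A_i|^2$.

Given $\hat\theta$ and $\alpha$, let $\hat A_k=\alpha_k\nabla_zF$, evaluated at $\hat\theta$ and $x_k$. Each neuron of $\hat\theta$ satisfies

$$\hat a-a^0=\sum_k\hat A_k\sigma_k(\hat w)+e^a,\qquad \hat w-w^0=\sum_k\langle\hat a,\hat A_k\rangle\sigma_k'(\hat w)x_k+e^w,\tag{5}$$

where $(e^a,e^w)$ is that neuron's component of $\hat\theta-\theta_0-J(\hat\theta)^\top\alpha$.

### C.1 Geometry of the inputs

For each $i$, choose $e_i\perp x_i$ with $e_i\cdot x_k\neq0$ for all $k\ne i$. This is possible because the inputs are non-parallel. Put

$$v_i^\pm=e_i\pm x_i/|x_i|^2,$$

so that $v_i^\pm\cdot x_i=\pm1$. Scale $e_i$ so that, for $k\ne i$, the two numbers $v_i^\pm\cdot x_k$ have the same sign and modulus at least $3$.

A *type* is a pair $(i,s)$ with $s_k=\operatorname{sign}(v\cdot x_k)$, where $v\in\{v_i^+,v_i^-\}$ is called its *direction*. The two types with index $i$ differ only in $s_i$.

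For $\sigma=\tanh$ and $|w-\rho v|\le3$, we have as $\rho\to\infty$

$$\sigma_i'(w)\asymp e^{-2\rho},\qquad \sigma_k'(w)=O(e^{-6\rho})\ \ (k\ne i),\qquad |\sigma_k(w)-s_k|+|\sigma_k''(w)|\le3\sigma_k'(w)\ \ (\text{all }k).\tag{6}$$

**Lemma C.1.** If $\sigma$ is continuous and not a polynomial, and $\alpha\ne0$, then $\sum_k\alpha_k\sigma_k$ is not affine.

*Proof.* Suppose it is affine and $\alpha_i\ne0$. Differentiate it as a distribution twice along $x_i$. For each $k\ne i$, differentiate once more along a vector orthogonal to $x_k$ but not to $x_i$. This gives $\sigma^{(n+1)}=0$, a contradiction. ∎

### C.2 Nearly saturated neurons

Let $0<\tau\le1$. A neuron is a *$\tau$-probe* of type $(i,s)$, with *slope* $q=|\sigma_i'(w^0)|$, if

- $0<q\le\tau$, and $|\sigma_k'(w^0)|\le\tau q$ for $k\neq i$;
- $|\sigma_k(w)-\sigma^{s_k}|\le\tau$ and $|\sigma_k''(w)|\le\tau$ for all $k$, whenever $|w-w^0|\le q/\tau$.

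The *load* of neuron $j$ along a path is $\beta_j=\sum_k\int|\langle a_j^0,U_k\rangle|\,dt$. For a path of budget at most $T$, (2) and Minkowski's inequality give

$$\frac1N\sum_j\beta_j^2\le B^2T^2.\tag{7}$$

For a neuron that ends at $(a,w)$, define

$$D=|\hat a-a|+|\hat w-w|+|e^a|+|e^w|,\qquad E'=\sum_k|\langle a^0,\hat A_k-A_k\rangle|.$$

Also put $E=\sum_k|\hat A_k-A_k|$, which does not depend on the neuron.

**Lemma C.2 (Probe estimates).** There is $c_0>0$ such that the following holds for paths of budget at most $T\le T_0$. Suppose a $\tau$-probe of type $(i,s)$ has load at most $bT$, where $b\ge1$ and $\tau b^2\le c_0$. If $D\le q/(2\tau)$, then

$$\Big|\sum_k\sigma^{s_k}(\hat A_k-A_k)\Big|\le\tau E+C(\tau b^2T^2+D),\tag{8}$$

$$\Big|\sum_k\sigma^{s_k}Q_{ik}\Big|\le C\big(\tau b^2T^2+D/q+E+E'\big).\tag{9}$$

*Proof.* On the ball $|w-w^0|\le q/\tau$, every $\sigma_k'$ is $C\tau$-Lipschitz, and hence bounded by $Cq$. Since $|a(t)-a^0|\le CT$, we have $\sum_k\int|\langle a(t),U_k\rangle|\,dt\le CbT$.

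Until $w(t)$ leaves the ball, its path therefore has length at most $CqbT$. For small $c_0$ this is at most $q/(2\tau)$, so $w(t)$ never leaves. The point $\hat w$ lies in the ball too, and

$$|\hat w-w(t)|\le D+CqbT\quad\text{for all }t.$$

Subtracting the integrated equation for $a$ in (4) from that in (5) gives

$$\hat a-a-e^a=\sum_k(\hat A_k-A_k)\sigma_k(\hat w)+\sum_k\int U_k\big(\sigma_k(\hat w)-\sigma_k(w(t))\big)dt .$$

The last sum has norm at most $CTq(D+qbT)\le C(D+\tau b^2T^2)$. Replacing $\sigma_k(\hat w)$ by $\sigma^{s_k}$ in the first sum costs at most $\tau E$. This proves (8).

In the same way,

$$\hat w-w-e^w=\sum_kZ_k\sigma_k'(\hat w)x_k+\sum_k\int\langle a(t),U_k\rangle\big(\sigma_k'(\hat w)-\sigma_k'(w(t))\big)x_k\,dt,$$

where $Z_k=\langle\hat a,\hat A_k\rangle-\int\langle a(t),U_k\rangle\,dt$. The last sum has norm at most

$$CbT\tau(D+qbT)\le C(D+q\tau b^2T^2).$$

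Decompose

$$Z_k=\langle\hat a-a,\hat A_k\rangle+\langle a,\hat A_k-A_k\rangle+G_k,\qquad G_k=\int\langle a-a(t),U_k(t)\rangle\,dt.$$

Since $D\le1$ and $|\hat A_k|\le T+E$, the first two terms are $O(D+E+E')$. Since $|G_k|\le CT^2$,

$$\sum_kG_k\sigma_k'(\hat w)x_k=G_i\sigma_i'(w^0)x_i+O\big(\tau T^2(q+D+qbT)\big).$$

Together these estimates give

$$q|G_i|\le C\big(D+q\tau b^2T^2+q(E+E')\big).$$

Finally, substituting (4) for $a-a(t)$ gives $G_i=\sum_k\sigma^{s_k}Q_{ik}+O(\tau T^2)$. This proves (9). ∎

A path of budget at most $T$ has *supply* $(\tau,b,p,q_0)$ if, for each type, at least $pN$ neurons are $\tau$-probes with slope at least $q_0$ and load at most $bT$. Here $b\ge1$ and $p,q_0>0$. We call $\tau b^2$ the *level* of the supply.

**Lemma C.3 (Supply of probes).** Under Assumption 2.2, for each $\varepsilon>0$ there is a quadruple of level at most $\varepsilon$, independent of $N$, with the following property. W.h.p., for every $T$, every path of budget at most $T$ has this supply.

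*Proof.* By (7), the choice $b^2=\max(1,B^2/p)$ leaves at most $pN$ neurons with load above $bT$. In cases (I) and (II) we make this choice, and find $2pN$ probes of each type by the law of large numbers.

*Case (I).* For small $\ell>0$, consider

$$V_\ell=\{w:\ R-2\ell\le s_i\,w\cdot x_i\le R-\ell,\quad s_k\,w\cdot x_k\ge R+|x_k|\ \ (k\neq i)\}.$$

This set contains a slice, of thickness of order $\ell$, of a fixed ball. Its probability is thus at least $c\ell$, and we may take $b^2\le C/\ell$.

The first three derivatives of $\sigma$ vanish at $\pm R$. Within distance $3\ell$ of $\pm R$ we therefore have $|\sigma-\sigma^\pm|+|\sigma'|=o(\ell^2)$ and $|\sigma''|=o(\ell)$. Fix $\varepsilon'>0$ and take $\tau=\varepsilon'\ell$, so that $q/\tau=o(\ell)$. For small $\ell$, the function $\sigma'$ has no zero on the closed interval defining the slice. Every neuron starting in $V_\ell$ is then a $\tau$-probe, with slope bounded below. The level is at most $C\varepsilon'$.

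*Case (II).* By (6), for large $\rho$ every neuron with $|w^0-\rho v|\le1$ is a $\tau$-probe, with $\tau=Ce^{-2\rho}$ and slope at least $ce^{-2\rho}$. This ball has probability at least $e^{-o(\rho)}$. The level is at most $e^{-2\rho+o(\rho)}$, which tends to zero.

*Case (III).* At least $3N/4$ neurons have $|a_j^0|\le2B$, and hence load at most $2BT$. By independence, w.h.p. a fixed positive fraction of them start in each ball used in case (II). Take $b=\max(1,2B)$ and $\rho$ large. ∎

**Lemma C.4 (Budget from length).** In case (I), w.h.p. every horizontal path satisfies $\sum_i|U_i|\le C\|\dot\theta\|$.

*Proof.* For each type, a fixed fraction $p>0$ of the neurons has $s_k\,w^0\cdot x_k>R$ for all $k$. By (4), their incoming weights never move, and $\dot a=\sum_k\sigma^{s_k}U_k$. Hence $|\sum_k\sigma^{s_k}U_k|\le\|\dot\theta\|/\sqrt p$. Subtracting the two types with index $i$ bounds $|\sigma^+-\sigma^-|\,|U_i|$. ∎

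### C.3 Two-layer limits

For two-layer networks, write $\zeta=(a,w)$ and $\phi_k(\zeta)=a\sigma_k(w)$. Then (4) reads $\dot\zeta=\sum_ku_k\nabla\phi_k(\zeta)$. Let $\gamma=\mathcal N(0,I_{1+d})$.

**Lemma C.5 (Compactness).** Let $\sigma\in C^2$ have bounded first and second derivatives. Take a sequence of two-layer networks whose empirical initial laws converge to $\gamma$ in the Wasserstein distance $W_2$, and a point of $\mathcal O_T$ for each. Then the empirical laws of the final neurons have bounded second moments. Along a subsequence they converge weakly to $\Phi_\#\gamma$, where $\Phi$ is the endpoint map of (4) for a bounded control on $[0,1]$. This limit is absolutely continuous and has full support.

*Proof.* Reparametrise the paths on $[0,1]$ so that $\sum_k|u_k|\le T$, and extract a weak-$*$ limit $u$ of the controls. The fields $\nabla\phi_k$ are locally Lipschitz with linear growth, so Grönwall's inequality bounds the second moments.

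Trajectories from a convergent sequence of initial points are equi-Lipschitz. Any uniform limit solves the integral equation with control $u$. By uniqueness, the endpoint maps converge locally uniformly to $\Phi$, which gives the weak convergence. Solving backwards shows that $\Phi$ is a locally bi-Lipschitz bijection, and the last claim follows. ∎

**Lemma C.6 (Identifiability).** Let $\mu$ be a finite signed measure on $\mathbb R^d$ that is odd, meaning $\mu(-S)=-\mu(S)$. If $\int\tanh(w\cdot x)\,d\mu(w)=0$ for all $x$, then $\mu=0$.

*Proof.* Fix $x$. Let $\mu_+$ be the restriction to $(0,\infty)$ of the image of $\mu$ under $w\mapsto w\cdot x$. By oddness, $\int\tanh(e^ty)\,d\mu_+(y)=0$ for all $t$. Differentiating gives

$$\int k(t+\log y)\,d\mu_+(y)=0,\qquad k(t)=e^t\tanh'(e^t).$$

The function $k$ is positive and decays at least exponentially in both directions. Its Fourier transform is therefore analytic, with isolated real zeros. So the Fourier transform of $\log_\#\mu_+$ vanishes on a dense set, and $\mu_+=0$. By oddness, every one-dimensional projection of $\mu$ vanishes, and hence $\mu=0$. ∎

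## Appendix D: Proofs

### D.1 Proof of Theorem 3.1 (separation)

Let $\Delta$ be the bracket in (3). Choose a small $\varepsilon_1\le c_0$. By Lemma C.3, take a supply of level at most $\varepsilon_1$, with fraction $p_1$. Then take a second supply of level at most

$$\varepsilon_2=\frac{\varepsilon_1}{1+B/\sqrt{p_1}} .$$

Below, $M$ and $\Delta_0$ may depend on these two quadruples, but $C$ does not.

By (4) and (7), $\|\theta-\theta_0\|_{\rm in}\le C$. So it suffices to prove (3) when $\Delta\le\Delta_0$, for a fixed small $\Delta_0>0$.

*Step 1: selecting probes.* We have $N^{-1}\sum_jD_j^2\le2\Delta^2$. By (2), $N^{-1}\sum_j(E_j')^2\le B^2E^2$. By Markov's inequality, any set of at least $pN$ neurons contains one with

$$D_j\le3\Delta/\sqrt p,\qquad E_j'\le2BE/\sqrt p .$$

Select such a probe of each type from each supply. For small $\Delta_0$, Lemma C.2 applies to all of them.

*Step 2: the multipliers match the signals.* Apply (8) to the two probes with index $i$ from the second supply. The two sums differ by $(\sigma^+-\sigma^-)(\hat A_i-A_i)$. Summing over $i$ gives $E\le C\varepsilon_2E+C\varepsilon_2T^2+M\Delta$. For small $\varepsilon_1$, it follows that

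$$E\le C\varepsilon_2T^2+M\Delta .\tag{10}$$

*Step 3: the signals are small.* Apply (9) to the two probes with index $i$ from the first supply. The two sums differ by $(\sigma^+-\sigma^-)Q_{ii}$, and $Q_{ii}=\frac12|A_i|^2$. Using (10) and the choice of $\varepsilon_2$,

$$|A_i|^2\le C\varepsilon_1T^2+M\Delta+C(1+B/\sqrt{p_1})E\le C\varepsilon_1T^2+M\Delta .$$

*Step 4: the displacement is small.* Let $S=\sum_k|\hat A_k|\le\sum_k|A_k|+E$. For small $\Delta_0$, (10) gives $E\le C$, so $S\le C$ and $E^2\le CE$. Hence $S^2\le C\varepsilon_1T^2+M\Delta$.

By (5) and (2), $\|\hat\theta-\theta_0\|_{\rm in}\le C(S+\Delta)$. Therefore

$$\|\theta-\theta_0\|_{\rm in}^2\le C\varepsilon_1T^2+M\Delta.$$

Choosing $\varepsilon_1\le\varepsilon/C$ proves (3). ∎

The proof used only (2), the boundedness of $\sigma$ and $\sigma'$, the inequality $\sigma^+\ne\sigma^-$, and the two supplies for the path in question.

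### D.2 Proofs of Corollaries 3.2 and 3.3

Gradient flow has budget at most $C_0r$, for a constant $C_0$. In case (I) this follows from (1) and Lemma C.4. Otherwise it follows from (1) and the bound on $|\nabla_zF|$. That bound is trivial for two layers. For a perceptron with $L\ge2$,

$$|\nabla_zF|\le\|\sigma'\|_\infty^{L-1}\,|\mathsf v|\prod_{l\ge3}\|W^l\|_{\rm op}.$$

Each factor is bounded w.h.p. at initialisation, and changes by at most the length of the path.

Apply (3) with $T=C_0r$ and $\varepsilon=\eta^2/(2C_0^2)$. Under the premise, the bracket in (3) is at least $\eta^2r^2/(2M)$. Choosing $\hat\theta$ and $\alpha$ with $\hat\theta-\theta_0=J(\hat\theta)^\top\alpha$, and passing to the closure, gives the first conclusion. Choosing $\hat\theta=\theta(t)$ and minimising over $\alpha$ gives the second.

For two layers, (2) gives

$$|f(x;\theta)-f(x;\theta_0)|\le\big(\|\sigma\|_\infty+B\|\sigma'\|_\infty|x|\big)\|\theta-\theta_0\|.$$

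Hence $r\le C\|\theta^\star-\theta_0\|_{\rm in}$, which is the premise.

For Corollary 3.3, Lemma C.4 bounds the budget by $T=C\ell$. Then (3), extended to $\hat\theta\in\mathcal R$ by closure, gives a contradiction when $\theta=\hat\theta$ and $\varepsilon<\eta^2/T^2$. ∎

### D.3 Proof of Theorem 3.4 (quadratic bias)

Constants here depend on the inputs and $L$. Define the backward vectors

$$\mathsf b^L=\mathsf v,\qquad \mathsf d^l=\sigma'(h^l)\odot\mathsf b^l,\qquad \mathsf b^{l-1}=(W^l)^\top\mathsf d^l.$$

For $L=1$, set $\mathsf d^2=1$. In all cases, $\nabla_zF=\mathsf d^2$ and $\langle a_j,\mathsf d^2\rangle=\mathsf b^1_j$.

*Step 1: initialisation.* We use the Master Theorem of [6] in the following form. At initialisation, averages over $j$ of polynomially bounded functions of $(w_j,h^l_j(x_i),\mathsf b^l_j(x_i))_{l,i}$ converge to expectations under a centred Gaussian law. Under that law, the backward variables are independent of the forward ones. Their variances satisfy $\mathbb E(\mathsf b^{l-1})^2=\mathbb E\sigma'(h^l)^2\,\mathbb E(\mathsf b^l)^2$, and so are positive.

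Consequently, w.h.p.:

- all $\mathsf b^l(x_i)$ have bounded normalised $\ell^4$ norms, and $|\mathsf d^2(x_i)|\ge c$;
- for any fixed ball, a fixed positive fraction of the neurons have $w_j^0$ in the ball and $\max_i|\mathsf b_j^1(x_i)|\le1$.

Also, w.h.p. $\|W^l_0\|_{\rm op}\le3$, and (2) holds with $B=3$.

By Lemma C.1 and the law of large numbers, the matrix $G_{ik}=N^{-1}\sum_j\sigma_i(w^0_j)\sigma_k(w^0_j)$ satisfies $G\succeq cI$. The weights $a_j$ contribute to $K(\theta_0)$ the Hadamard product with entries $G_{ik}\langle\mathsf d^2(x_i),\mathsf d^2(x_k)\rangle$. By the Schur product theorem, this is also at least $cI$. Thus

$$\|J(\theta_0)^\top\alpha\|_{\rm in}\ge c|\alpha|\qquad\text{for all }\alpha.\tag{11}$$

*Step 2: continuity of the Jacobian.* Let $\ell=\|\theta-\theta_0\|\le1$. Forward induction gives $|h^l-h^l_0|\le C\ell$. As $\sigma'$ is bounded and Lipschitz, $\sigma'(h^l)-\sigma'(h^l_0)$ has normalised $\ell^4$ norm at most $C\sqrt\ell$. Hölder's inequality and backward induction then give

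$$|\mathsf d^l-\mathsf d_0^l|\le C\sqrt\ell .\tag{12}$$

The blocks of $\nabla f$ are $(\mathsf d_j^1x)_j$, $N^{-1}\mathsf d^l\sigma(h^{l-1})^\top$ and $\sigma(h^L)$. Hence $\|J(\theta)-J(\theta_0)\|\le C\sqrt\ell$, and $cI\preceq K\preceq CI$ on a ball of fixed radius about $\theta_0$.

*Step 3: the flow.* While the flow stays in that ball, its length is at most $Cr$, as in (1). For small $r$ it therefore never leaves. It converges to an interpolator, with budget at most $T=C_0r$. With $\bar u=\int u\,dt$,

$$\theta^\star-\theta_0=J(\theta_0)^\top\bar u+O(r^{3/2}),\qquad Y-g(\theta_0)=K(\theta_0)\bar u+O(r^{3/2}).$$

So $|\bar u|\ge cr$ for small $r$. By (11), $\|\theta^\star-\theta_0\|_{\rm in}\ge\eta r$ for a fixed $\eta>0$.

*Step 4: probes.* The load satisfies $\beta_j\le Cr\max_i|\mathsf b^1_j(x_i)|+\beta_j'$, with $\mathsf b^1$ evaluated at initialisation and

$$\beta_j'=\sum_i\int|u_i|\,\big|\langle a_j^0,\mathsf d^2(x_i;t)-\mathsf d^2(x_i;0)\rangle\big|\,dt.$$

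By (2) and (12), the root mean square of the $\beta'_j$ is at most $Cr^{3/2}$. Thus $\beta_j'\le r$ for all but $CrN$ neurons.

Fix a large $\rho$, and apply Step 1 to the balls $|w-\rho v|\le1$. For $r\le r_0(\rho)$, the flow has a supply with $\tau=Ce^{-2\rho}$ and with $b$ independent of $\rho$. So any prescribed level is attained once $r$ is small enough.

The argument of Section D.1 needs only two levels. It therefore gives (3) for $\theta^\star$, with $\varepsilon=\eta^2/(2C_0^2)$, for all $r\le r_0$. The lower bound follows.

*Step 5: the upper bound for $L=1$.* Global minimisers satisfy $\|\hat\theta_\lambda-\theta_0\|\le\|\theta^\star-\theta_0\|\le Cr$, and their data loss is at most $C\lambda r^2$. By Step 2, their multipliers are $O(r)$. A limit point $\hat\theta$ therefore interpolates and satisfies $\hat\theta-\theta_0=J(\hat\theta)^\top\alpha$ with $|\alpha|\le Cr$.

Let $\Lambda_j=1+|a_j^0|$. In both (4) and (5), $a_j$ moves by $O(r)$ and $w_j$ by $O(r\Lambda_j)$. In this region $\nabla^2\phi_k=O(\Lambda_j)$. So the displacement of neuron $j$ is

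$$\sum_k\alpha'_k\nabla\phi_k(\zeta_j^0)+O(r^2\Lambda_j^2),$$

where $\alpha'=\bar u$ for $\theta^\star$ and $\alpha'=\alpha$ for $\hat\theta$.

The $\Lambda_j$ have bounded empirical fourth moment. Taylor's theorem thus gives $Y-g(\theta_0)=K(\theta_0)\alpha'+O(r^2)$ in both cases. Hence $\bar u-\alpha=O(r^2)$, and $\|\theta^\star-\hat\theta\|=O(r^2)$. ∎

### D.4 Proof of Theorem 4.1 (separation of predictors)

The empirical initial law tends to $\gamma$ in $W_2$, in probability. It thus suffices to find $\delta>0$ such that the conclusion holds whenever this distance is at most $\delta$.

Suppose there is none. We obtain a sequence of networks as in Lemma C.5, with admissible pairs $\theta,\hat\theta$ whose predictors have $L^2(P)$ distance tending to zero. After a small perturbation of $\hat\theta$ and an increase of $D$, we may assume $\hat\theta-\theta_0=J(\hat\theta)^\top\alpha^N$. We pass to subsequences freely.

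*Step 1: the limiting measures.* Let $\zeta^0=(a^0,w^0)\sim\gamma$, and let $(a,w)=\Phi(\zeta^0)$ be the limit from Lemma C.5. The empirical laws of $(\zeta^0_j,\hat\zeta_j)$ have bounded second moments. They converge weakly to the law of a pair $(\zeta^0,\hat\zeta)$, where $\hat\zeta=(\hat a,\hat w)$.

Multiply this pair by an independent random sign. This preserves the law of $\zeta^0$, the limiting predictor and the stationarity equations. The map $\Phi$ is already odd. So the signed measures

$$\nu(S)=\mathbb E[a\,1_{w\in S}],\qquad \hat\nu(S)=\mathbb E[\hat a\,1_{\hat w\in S}]$$

are odd.

By uniform integrability, the predictors converge pointwise and boundedly to $\int\tanh(w\cdot x)\,d\nu$ and $\int\tanh(w\cdot x)\,d\hat\nu$. These limits are continuous and agree $P$-almost everywhere, hence everywhere. Lemma C.6 and the condition $|g(\theta)|\ge\eta$ give

$$\nu=\hat\nu\ne0.\tag{13}$$

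*Step 2: the multipliers are bounded.* Suppose $|\alpha^N|\to\infty$ and $\alpha^N/|\alpha^N|\to\bar\alpha$. Dividing the first equation of (5) by $|\alpha^N|$ shows that $\sum_k\bar\alpha_k\sigma_k(\hat w)=0$ almost surely. By Lemma C.1 and analyticity, $\hat\nu$ is then carried by a Lebesgue-null set. But $\nu$ is absolutely continuous, contradicting (13).

Hence we may assume $\alpha^N\to\alpha$. Then, almost surely,

$$\hat a=a^0+\sum_k\alpha_k\sigma_k(\hat w),\qquad \hat w=w^0+\hat a\sum_k\alpha_k\sigma_k'(\hat w)x_k.\tag{14}$$

*Step 3: a test function in the tail.* Fix a type $(i,s)$ with direction $v$. Fix a smooth $\kappa\ge0$, supported in the unit ball and not identically zero. For large $\rho$, put $q=e^{-2\rho}$ and $\Lambda=1+|a^0|$, and define

$$\mathcal Z(w)=e^{\rho v\cdot w-\rho^2|v|^2/2},\qquad \chi(w)=\kappa(w-\rho v)\mathcal Z(w).$$

We expand $\mathbb E[a\chi(w)]$ and $\mathbb E[\hat a\chi(\hat w)]$ together. Implied constants do not depend on $\rho$.

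First we restrict both expectations, at a cost $O(q^2)$, to the event

$$\mathcal G=\{|a^0|\le\rho^{2/3},\ |w^0-\rho v|\le2\}.$$

The event $|a^0|>\rho^2$ contributes at most $e^{C\rho^2-\rho^4/3}$, because $|a|\le C\Lambda$ and $\chi\le e^{C\rho^2}$.

If $|a^0|\le\rho^2$ and $\chi(w)\ne0$, then (6) gives $|w-w^0|\le Cq\Lambda$. For (14) this is immediate. For (4), solve backwards from the endpoint: within distance $2$ of $\rho v$ the speed of $w$ is $O(q\Lambda)=o(1)$, so the path cannot leave that ball. In either case, $|w^0-\rho v|\le2$ and $\chi(w)\le C\mathcal Z(w^0)$.

Now $\mathcal Z(w^0)$ has mean one and is independent of $a^0$. The remaining contribution from outside $\mathcal G$ is therefore at most $C\,\mathbb E[\Lambda;\,|a^0|>\rho^{2/3}]=O(q^2)$.

*Step 4: the expansion.* On $\mathcal G$, the incoming weight moves by at most $C\Lambda=o(\rho)$. Hence all the $\sigma_k'$ in (4) and (14) are at most $e^{-\rho}$. The movement is thus less than $1$, and (6) improves this bound to $O(q\Lambda)$.

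For the limiting control of the flow, put

$$\psi=\sum_kA_k\sigma_k,\qquad m=\sum_ks_kA_k,\qquad I=\sum_ks_kQ_{ki},\qquad X=a^0A_i+I.$$

Write $\varsigma=\sigma_i'(w^0)$, which is of order $q$ on $\mathcal G$. Substituting (6) into (4) gives

$$a=a^0+\psi(w^0)+O(q^2\Lambda)=a^0+m+O(q),\qquad \xi:=w-w^0=X\varsigma x_i+O(q^2\Lambda^2).$$

By (14), the same formulas hold for $(\hat a,\hat w)$, with $A$ replaced by $\alpha$ and $I$ replaced by

$$\hat I=\alpha_i\sum_ks_k\alpha_k .$$

Put $y=w^0-\rho v$. Under the change of measure with density $\mathcal Z(w^0)$, the pair $(a^0,y)$ is standard Gaussian, and the integrand becomes $a\,\kappa(y+\xi)e^{\rho v\cdot\xi}$. Since $v\cdot x_i=s_i$, Taylor's theorem shows that on $\mathcal G$ this equals

$$(a^0+\psi(w^0))\kappa(y)+(a^0+m)X\varsigma\,\big(\rho s_i\kappa(y)+x_i\cdot\nabla\kappa(y)\big)+\tfrac12(a^0+m)X^2\rho^2\varsigma^2\kappa(y),$$

up to an error bounded by $\rho q^2$ times a fixed polynomial in $\Lambda$. Removing the truncation of $a^0$ from these three terms costs $O(q^2)$. Integrating over $a^0$ gives

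$$\int\chi\,d\nu=\mathbb E_y[\psi(\rho v+y)\kappa(y)]+(A_i+mI)\Gamma_1+\big(2A_iI+m(A_i^2+I^2)\big)\Gamma_2+O(\rho q^2).\tag{15}$$

Here

$$\Gamma_1=\mathbb E_y[\varsigma\,(\rho s_i\kappa+x_i\cdot\nabla\kappa)],\qquad \Gamma_2=\tfrac12\rho^2\,\mathbb E_y[\varsigma^2\kappa],$$

so $|\Gamma_1|\asymp\rho q$ and $\Gamma_2\asymp\rho^2q^2$. The expansion for $\hat\nu$ has the same $\Gamma_1$ and $\Gamma_2$, with $(\alpha,\hat I)$ in place of $(A,I)$.

*Step 5: comparing three orders.* By (13), the two expansions are equal. Letting $\rho\to\infty$ gives $\sum_ks_kA_k=\sum_ks_k\alpha_k$ for every type. Subtracting paired types gives $A=\alpha$.

The first terms in (15) now agree exactly. Dividing the difference by $\Gamma_1$ and letting $\rho\to\infty$ gives $m(I-\hat I)=0$.

The second terms then agree exactly too, and $m(I^2-\hat I^2)=0$. Dividing by $\Gamma_2$ and letting $\rho\to\infty$ gives $A_i(I-\hat I)=0$.

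Suppose $A_i\ne0$. Then both types with index $i$ satisfy

$$\sum_ks_kQ_{ki}=A_i\sum_ks_kA_k.$$

Subtracting them gives $Q_{ii}=A_i^2$, whereas $Q_{ii}=\frac12A_i^2$. Hence $\alpha=A=0$. By (14), $\hat\zeta=\zeta^0$, so $\hat\nu=0$. This contradicts (13). ∎

### D.5 Proof of Proposition B.1 (unbounded activations)

As in Section D.4, a failure gives a sequence as in Lemma C.5, with local minimisers $\hat\theta$ satisfying $\|\theta-\hat\theta\|\to0$. The empirical laws of the $\hat\zeta_j$ then have bounded second moments, and converge along a subsequence to a law with full support.

Put $\alpha^N=(Y'-g(\hat\theta))/\lambda$, so that $\hat\theta-\theta_0=J(\hat\theta)^\top\alpha^N$. The Jacobians are bounded and $\|\hat\theta-\theta_0\|\ge\eta/2$ eventually, so $|\alpha^N|\ge c>0$. We may assume $\alpha^N/|\alpha^N|\to\bar\alpha$.

Let $V_N=\sum_k\alpha_k^N\phi_k$. By second-order optimality, the block-diagonal form with blocks $I-\nabla^2V_N(\hat\zeta_j)$ is non-negative on $\ker J(\hat\theta)$. This subspace has codimension at most $n$. So at most $n$ blocks have a negative eigenvalue.

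Since $\sigma$ is non-affine with bounded derivative, it is not a polynomial. By Lemma C.1, $\bar\psi=\sum_k\bar\alpha_k\sigma_k$ has a non-zero Hessian at some $w$. Choose $a$ such that $a\nabla^2\bar\psi(w)$ has an eigenvalue above $2/c$.

On a fixed open ball about $(a,w)$, the matrix $I-\nabla^2V_N$ then has a negative eigenvalue for all large $N$. By full support, this ball contains a positive fraction of the $\hat\zeta_j$. That is more than $n$ neurons, a contradiction. ∎

### D.6 Proof of Proposition B.2 (finite width)

Near a point of full rank, $P_\theta$ is continuous. Hence $\theta^\star\in\mathcal R$ is equivalent to $(I-P_{\theta^\star})(\theta_0-\theta^\star)=0$. This proves the "if" direction.

Let $Z$ be the Borel set of initial points for which the converse fails. Along a maximal trajectory that meets $Z$, the limit $\theta^\star$ is fixed. The function

$$t\mapsto(I-P_{\theta^\star})(\theta(t)-\theta^\star)$$

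is analytic and not identically zero. So the trajectory meets $Z$ in at most countably many points.

The set $Z$ contains no equilibrium, so countably many flow boxes cover it. In each box, Fubini's theorem shows that $Z$ has measure zero. ∎
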